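\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Product Rule without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Classifier Combination; Product Rule; Unknown Dependence; Log-Concavity.

\begin{abstract}
We ask how much harm the product rule can do when it combines $N$ classifiers for $K$ classes, each using the true densities of its own features and having error at most $\eps$, if nothing is known about their dependence. We prove that
(1)~for Gaussian, and more generally log-concave, features the error is at most $eK(K-1)\eps$, for every $N$ and in all dimensions, and this constant is optimal for every $K$, even among features that are Gaussian and uncorrelated;
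(2)~if the Gaussian classes share their covariance matrices, the optimal constant as $\eps\to0$ falls to $e$;
(3)~for arbitrary features there is no such constant. The worst ratio of the error to $\eps$ is asymptotically a sawtooth function of $N$, of height $\log(K/\eps)/\log\log(K/\eps)$.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

The \emph{product rule} combines classifiers that work on different feature vectors, or \emph{views}, by multiplying their confidences. With equal priors and conditionally independent views it is the MAP (maximum a posteriori) classifier \cite{Kittler,Cicconet}. Cicconet \cite{Cicconet} also shows that, for Gaussian confidences and views that are uncorrelated given the class, it coincides with the Gaussian classifier on the concatenated features.

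Views that are individually Gaussian and uncorrelated need not be jointly Gaussian, however, and so need not be independent. This raises a question. Suppose that each view is modelled perfectly and classifies well alone. How much worse than the worst view can the product be, and which of the two hypotheses, Gaussian views or zero correlation, limits the damage?

For majority voting, the limits under arbitrary dependence are given in \cite{Kuncheva}. For two classes, \cite{Oliveira} shows that no combination has a better worst-case guarantee than the best single view, but this does not say what the product rule loses. Bounds for the product rule usually restrict the joint law. In \cite{Kontorovich} the experts are conditionally independent, in \cite{Bickel} the features are jointly Gaussian with a common, well-conditioned covariance matrix, and in \cite{Ekdahl} the loss depends on how well the product approximates the joint law. The fragility of the rule is explained in \cite{Kittler} through estimation errors, which are absent here.

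We know of two bounds that hold for all joint laws. One is the union bound $N\eps$. The other comes from the fact that the normalized geometric mean of the posteriors has logarithmic loss at most the average of theirs (\cite{Heskes}; see \cite{Razafindralambo} for other means). Together with Fano's inequality, it gives an error of $O(\eps\log(K/\eps))$.

Here we find the worst case, with its leading constant, in three settings:
(1)~for log-concave views it is $eK(K-1)\eps$, and uncorrelated Gaussian views approach it (Facts~\ref{f:upper} and~\ref{f:sharp});
(2)~for Gaussian views whose covariances do not depend on the class it is $(e+o(1))\eps$ (Fact~\ref{f:shared});
(3)~for arbitrary views it is essentially $N\eps/\lceil N/m\rceil$, where $m=\log(K/\eps)/\log\log(K/\eps)$ (Fact~\ref{f:general}).

We borrow two tools. The first is Pr\'ekopa's theorem \cite{Prekopa}. The second is the result of Mattner, extended and shown to be asymptotically sharp by Vovk and Wang \cite{Vovk}, that $e$ times the geometric mean of arbitrarily dependent p-values is a p-value. Our factor $e$ comes from there. The idea of building a bad dependence by gathering tail events on one small event is also standard in that literature.

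%----------------------------------------------------------------------
\section{Theoretical Facts}
%----------------------------------------------------------------------

\begin{definition}
A \emph{problem} consists of a class $C$, uniform on $\{1,\ldots,K\}$ with $K\ge2$, and views $X^1,\ldots,X^N$ with any joint law given $C$. Let $P_k$ denote probability given $C=k$, and let $p_{i,k}$ be the density of $X^i$ under $P_k$, with respect to a measure that does not depend on $k$.

The \emph{product rule} chooses the $k$ that maximizes $\prod_i p_{i,k}(X^i)$, and $R$ is its probability of error. The \emph{MAP classifier of view $i$} chooses the $k$ that maximizes $p_{i,k}(X^i)$, and $\eps_i$ is its probability of error. Ties go to the smallest index.
\end{definition}

\begin{definition}
For $k\ne j$, the \emph{log-likelihood ratio} and the \emph{overlap} in view $i$ are
\[
L_i^{kj}=\log\frac{p_{i,k}(X^i)}{p_{i,j}(X^i)},\qquad
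\omega_i^{kj}=\int\min(p_{i,k},p_{i,j}).
\]
The view is \emph{log-concave} (respectively, \emph{Gaussian}) if $p_{i,1},\ldots,p_{i,K}$ are log-concave (respectively, Gaussian) Lebesgue densities on some $\mathbb{R}^{d_i}$.
\end{definition}

Logarithms are natural, $x_+=\max(x,0)$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. Under $P_k$ we have $L_i^{kj}\in(-\infty,\infty]$ almost surely. Since $K\eps_i=\int(\sum_kp_{i,k}-\max_kp_{i,k})$,
\begin{equation}\label{e:overlap}
\max_{k<j}\omega_i^{kj}\le K\eps_i\le\sum_{k<j}\omega_i^{kj}.
\end{equation}
The product rule can err only if a wrong class scores at least as much as the true one. Hence, summing over ordered pairs,
\begin{equation}\label{e:pairs}
R\le\frac1K\sum_{k\ne j}P_k\Big(\sum_iL_i^{kj}\le0\Big).
\end{equation}

We begin with a form of the geometric-mean bound of \cite{Vovk}. It is not new, but the proof is short.

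\begin{fact}\label{f:mean}
Let $L_1,\ldots,L_N$ be random variables in $(-\infty,\infty]$ such that $P(L_i\le t)\le a_ie^{s_it}$ for all real $t$, where $s_i>0$. Whatever their dependence,
\[
P\Big(\sum_iL_i\le0\Big)\le e\,\frac{\sum_ia_i/s_i}{\sum_i1/s_i}.
\]
\end{fact}
\begin{proof}
We have $\E(1/s_i-L_i)_+=\int_{-\infty}^{1/s_i}P(L_i\le t)\,dt\le ea_i/s_i$. If $\sum_iL_i\le0$, then $\sum_i(1/s_i-L_i)_+\ge\sum_i1/s_i$. Apply Markov's inequality.
\end{proof}

\begin{fact}\label{f:upper}
If all views are log-concave and $\eps_i\le\eps$ for all $i$, then
\[
R\le\frac eK\sum_{k\ne j}\max_i\omega_i^{kj}\le eK(K-1)\,\eps.
\]
That is, dependence costs at most a factor determined by the number of classes alone.
\end{fact}
\begin{proof}
Fix $k\ne j$ and put
\begin{equation}\label{e:f}
f_i(t)=\int\min\big(p_{i,k}(x),\,e^tp_{i,j}(x)\big)\,dx
=\E_k\min\big(1,e^{t-L_i^{kj}}\big).
\end{equation}
The integrand is a minimum of two log-concave functions of $(x,t)$, so it is log-concave in $(x,t)$. Pr\'ekopa's theorem \cite{Prekopa} states that the integral of such a function over $x$ is log-concave in $t$.

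If $\omega_i^{kj}=f_i(0)$ is zero, then $f_i\equiv0$. Otherwise $\log f_i$ is finite, concave and nondecreasing, and it lies below a supporting line at $0$. In both cases there is $s_i\ge0$ such that
\[
P_k(L_i^{kj}\le t)\le f_i(t)\le\omega_i^{kj}e^{s_it}\qquad\text{for all }t.
\]
If $s_l=0$ for some $l$, then $P_k(\sum_iL_i^{kj}\le0)\le P_k(L_l^{kj}<\infty)\le\omega_l^{kj}$. If all $s_i$ are positive, Fact~\ref{f:mean} gives $P_k(\sum_iL_i^{kj}\le0)\le e\max_i\omega_i^{kj}$. Now use \eqref{e:pairs} and \eqref{e:overlap}.
\end{proof}

This proof looks wasteful: it takes a union bound over pairs of classes, and then charges the whole error of a view to each ordered pair. We will show that nothing is lost. The first step is to see that zero correlation does not constrain rare events.

\begin{fact}\label{f:couple}
For all $N$ and $d$ there is $\beta>0$ with the following property. For $i=1,\ldots,N$, let $\gamma_i$ be a nondegenerate Gaussian law on $\mathbb{R}^d$, and let $A_{i,1},\ldots,A_{i,J}$ be disjoint Borel sets, each of $\gamma_i$-measure $\alpha$, where $0<J\alpha\le\beta$. Then there are pairwise uncorrelated vectors $X^i\sim\gamma_i$ and disjoint events $E_1,\ldots,E_J$, each of probability $\alpha$, such that given $E_j$ the $X^i$ are independent with laws $\gamma_i(\cdot\mid A_{i,j})$.
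\end{fact}
\begin{proof}
After affine changes of variables, all $\gamma_i$ are standard. Let $A_{i,0}$ be the complement of $\bigcup_{j\ge1}A_{i,j}$. Put $\alpha_0=1-J\alpha$ and $\alpha_j=\alpha$ for $j\ge1$. Let $\nu_{i,j}=\gamma_i(\cdot\mid A_{i,j})$, with mean $\mu_{i,j}$. The law
\[
\sum_{j=0}^J\alpha_j\bigotimes_i\nu_{i,j}
\]
has marginals $\gamma_i$ and cross-covariances $D_{il}=\sum_j\alpha_j\mu_{i,j}\mu_{l,j}^\top$ for $i\ne l$. As $\beta\to0$ we have, uniformly in the choice of the sets, $\mu_{i,0}\to0$ and
\[
\sum_{j\ge1}\alpha\|\mu_{i,j}\|^2\le\int_{A_{i,0}^c}\|x\|^2\,d\gamma_i\to0.
\]
Hence $D_{il}\to0$ by the Cauchy--Schwarz inequality.

We cancel $D_{il}$ with a perturbation of Farlie--Gumbel--Morgenstern type. Let $g_i(x)=\operatorname{sign}(x)-\int\operatorname{sign}\,d\nu_{i,0}$, with signs taken coordinatewise. The matrices $H_i=\int x\,g_i(x)^\top d\nu_{i,0}$ tend uniformly to $\sqrt{2/\pi}\,I_d$. Multiply the component $j=0$ of the mixture by
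\[
1+\sum_{i<l}g_i(x^i)^\top B_{il}\,g_l(x^l),\qquad
B_{il}=-\alpha_0^{-1}H_i^{-1}D_{il}(H_l^\top)^{-1}.
\]
This factor is positive for small $\beta$, because the $g_i$ are bounded and $B_{il}\to0$. Each $g_i$ has mean zero under $\nu_{i,0}$. So the total mass and the marginals do not change, while the cross-covariance of views $i<l$ changes by $\alpha_0H_iB_{il}H_l^\top=-D_{il}$. Let $E_j$ be the event that component $j$ is drawn.
\end{proof}

\begin{fact}\label{f:sharp}
Let $K\ge2$ and $c<eK(K-1)$. There is $N$ such that, for every sufficiently small $\eps>0$, some problem with $N$ views has the following properties:
\begin{itemize}
\item each view is Gaussian, of dimension $K(K-1)/2$, with diagonal covariances;
\item given the class, the views are pairwise uncorrelated;
\item $\eps_i=\eps$ for all $i$, and $R\ge c\,\eps$.
\end{itemize}
That is, the constant of Fact~\ref{f:upper} is optimal, and zero correlation does not improve it.
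\end{fact}
\begin{proof}
We build one view whose error comes almost entirely from class $1$ being mistaken for class $2$, with a very large likelihood ratio. Then we combine relabelled copies of it.

Let $z\to\infty$, $h=(\log z)^2$ and $w=z+h/z$. Constants in $O(\cdot)$ depend only on $K$. We omit the index of the view until the last step.

\medskip\noindent\emph{Step 1: the basic view.}
There is one coordinate for each unordered pair of classes, and the coordinates are independent given the class.
\begin{itemize}
\item In coordinate $\{1,2\}$, class $1$ has law $\mathcal N(z,1)$ and class $2$ has law $\mathcal N(-1,z^{-2})$.
\item In any other coordinate $\{k,j\}$, with $k<j$, class $k$ has law $\mathcal N(w,1)$ and class $j$ has law $\mathcal N(-w,1)$.
\item In every coordinate, the classes outside the pair have law $\mathcal N(0,z^2)$.
\end{itemize}
Write $L^{kj}=\ell^{kj}+S^{kj}$, where $\ell^{kj}$ is the contribution of coordinate $\{k,j\}$. The two terms are independent under $P_k$. For large $z$,
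\begin{equation}\label{e:rest}
P_k(S^{kj}\le6K\log z)\ge z^{-6K}.
\end{equation}
Indeed, only the $2(K-2)$ coordinates containing exactly one of $k$ and $j$ contribute to $S^{kj}$. In each of them, one of the two classes has law $\mathcal N(\mu,\sigma^2)$ with $|\mu|\le2z$ and $1/z\le\sigma\le1$, and the other has law $\mathcal N(0,z^2)$. On $[\mu,\mu+\sigma]$ both densities lie between $z^{-2}$ and $z$. So this interval has $P_k$-probability at least $z^{-3}$, and on it the contribution is at most $3\log z$. This proves \eqref{e:rest}.

\medskip\noindent\emph{Step 2: the pair $\{1,2\}$.}
Let $f(t)=\int\min(p_1,e^tp_2)$ and $\omega=f(0)$. Splitting the integral according to the sign of coordinate $\{1,2\}$ gives
\begin{equation}\label{e:omega}
\omega\le2\Phi(-z)\le e^{-z^2/2}.
\end{equation}
If $x$ is the value of that coordinate, then
\[
\ell^{12}=(z^2+z)x+\tfrac12(z^2-1)x^2-\log z.
\]
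Let $|u|\le h$. The interval $(u-2)/z\le x\le(u-1)/z$ has $P_1$-probability at least $\exp(-z^2/2+u-O(\log z))$, and on it $\ell^{12}\le zu-z+O(h^2)$. With \eqref{e:rest} we obtain, for large $z$,
\begin{equation}\label{e:flow}
f(zu)\ge P_1(L^{12}\le zu)\ge\exp\big(-z^2/2+u-O(\log z)\big),\qquad|u|\le h.
\end{equation}

Concavity turns these rough estimates into precise ones. Since $L^{12}$ has no atoms, \eqref{e:f} shows that $f$ is differentiable, with
\begin{equation}\label{e:deriv}
f'(t)=e^tP_2(L^{12}>t),\qquad f(t)-f'(t)=P_1(L^{12}\le t).
\end{equation}
The function $G(u)=\log f(zu)+z^2/2-u$ is concave, by the proof of Fact~\ref{f:upper}. We have $G(0)\le0$ by \eqref{e:omega}, and $G\ge-O(\log z)$ on $[-h,h]$ by \eqref{e:flow}. As $G(u)\le2G(0)-G(-u)$, it follows that $|G|=O(\log z)$ on $[-h,h]$. By concavity again, $|G'|=O((\log z)/h)=o(1)$ on $[-h/2,h/2]$. Therefore, uniformly for bounded $u$,
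\[
f(zu)=(1+o(1))\,\omega e^u,\qquad f'(zu)=(1+o(1))\,\omega e^u/z.
\]
By \eqref{e:deriv}, for each fixed $u$,
\begin{equation}\label{e:tail}
P_1(L^{12}\le zu)=(1+o(1))\,\omega e^u.
\end{equation}
Taking $u=-h/z$ we also get
\begin{equation}\label{e:reverse}
P_2(L^{21}<h)=e^hf'(-h)=(1+o(1))\,\omega e^h/z.
\end{equation}

\medskip\noindent\emph{Step 3: the other pairs.}
Let $\{k,j\}\ne\{1,2\}$. Then $\omega^{kj}\le2\Phi(-w)\le e^{-z^2/2-h}$, which is $o(\omega)$ by \eqref{e:flow}. So, by \eqref{e:overlap}, the error $\eps$ of the basic view satisfies
\begin{equation}\label{e:eps}
K\eps=(1+o(1))\,\omega.
\end{equation}
Let $x$ be coordinate $\{k,j\}$, with its sign chosen so that class $k$ has mean $w$. Then $\ell^{kj}=2wx$. Since $w^2/2=z^2/2+h+o(1)$, the interval $2h/w\le x\le(2h+1)/w$ has $P_k$-probability at least $\exp(-z^2/2+h-O(\log z))$. On it $\ell^{kj}\le4h+2$. Combining this with \eqref{e:rest} and \eqref{e:omega}, and using \eqref{e:reverse} for the pair $(2,1)$, we conclude that
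\begin{equation}\label{e:weak}
P_k(L^{kj}\le5h)/\omega\to\infty\qquad\text{for every ordered pair }(k,j)\ne(1,2).
\end{equation}

\medskip\noindent\emph{Step 4: the dependence.}
Fix $\theta\in(0,1)$ and an integer $n\ge1$. Let $A^{12}=\{L^{12}\le\theta z\}$ and $\alpha=P_1(A^{12})$. By \eqref{e:tail} and \eqref{e:eps},
\[
\alpha=(1+o(1))\,e^\theta\omega=(1+o(1))\,e^\theta K\eps.
\]
Gaussian laws have no atoms. Hence, by \eqref{e:weak}, for the remaining ordered pairs we can successively choose sets $A^{kj}\subset\{L^{kj}\le5h\}$ with $P_k(A^{kj})=\alpha$, so that for each $k$ the $K-1$ sets $A^{kj}$ are disjoint.

For each ordered pair $(a,b)$ of distinct classes, choose a permutation $\pi$ with $\pi(a)=1$ and $\pi(b)=2$. Take $n$ views in which each class $k$ has the law that class $\pi(k)$ has in the basic view. This gives $N=nK(K-1)$ views, all with error $\eps$. Let $\pi_i$ be the permutation of view $i$. For large $z$, define the joint law under $P_k$ by Fact~\ref{f:couple}, using the sets $A_{i,j}=A^{\pi_i(k)\pi_i(j)}$ for $j\ne k$.

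Condition on $C=k$ and on $E_j$. For the $n$ views attached to the pair $(k,j)$, the variables $L_i^{kj}/z$ are independent. By \eqref{e:tail}, each converges in law to $\theta$ minus a standard exponential variable. For every other view, $L_i^{kj}/z\le5h/z\to0$. The product rule errs whenever $\sum_iL_i^{kj}<0$. So, if $\Gamma_n$ is a sum of $n$ independent standard exponential variables, the conditional probability of error is at least $P(\Gamma_n>n\theta)-o(1)$.

Under each class there are $K-1$ disjoint events $E_j$, each of probability $\alpha$. Therefore
\[
\liminf_{z\to\infty}\frac R\eps\ge K(K-1)\,e^\theta\,P(\Gamma_n>n\theta).
\]
By the law of large numbers, the right side exceeds $c$ if we take $\theta$ close to $1$ and then $n$ large. Finally, $\eps$ is a positive continuous function of $z$ that tends to $0$, so it takes all sufficiently small values.
\end{proof}

The construction uses classes with very different spreads. The next result shows that class-dependent covariances are needed.

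\begin{fact}\label{f:shared}
Suppose that all views are Gaussian, that within each view the $K$ classes have the same covariance matrix, and that $\eps_i\le\eps$ for all $i$. If $K=2$, then $R\le e\eps$. For every fixed $K$,
\[
R\le(e+o(1))\,\eps\qquad\text{as }\eps\to0,
\]
uniformly in $N$, the views and their dependence. For no $K$ can $e$ be replaced by a smaller constant, even for uncorrelated scalar views.
\end{fact}
\begin{proof}
Let $\Delta=\Delta_i^{kj}$ be the Mahalanobis distance between the means of classes $k$ and $j$ in view $i$, and let $a_i^{kj}=\Phi(-\Delta/2)=\omega_i^{kj}/2$. If $\Delta=0$, then $\eps\ge1/K$ and there is nothing to prove. Otherwise $L_i^{kj}\sim\mathcal N(\Delta^2/2,\Delta^2)$ under $P_k$. Since $\Phi$ is log-concave,
\[
P_k(L_i^{kj}\le t)=\Phi\Big(\frac t\Delta-\frac\Delta2\Big)\le a_i^{kj}e^{s(\Delta)t},
\qquad s(\Delta)=\frac{\varphi(\Delta/2)}{\Delta\,\Phi(-\Delta/2)}.
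\]
If $K=2$, then $a_i^{kj}=\eps_i$, and Fact~\ref{f:mean} with \eqref{e:pairs} gives $R\le e\eps$.

For general $K$, \eqref{e:overlap} shows that all the distances tend to infinity uniformly as $\eps\to0$. Also $s(\Delta)\to1/2$ as $\Delta\to\infty$. So Fact~\ref{f:mean} and \eqref{e:pairs} give
\[
R\le(e+o(1))\,\frac1N\sum_i\frac1K\sum_{k\ne j}a_i^{kj}.
\]
It remains to prove that $\sum_{k\ne j}a_i^{kj}\le(1+o(1))K\eps_i$.

Fix a view, make its covariance matrix the identity, and let $D$ be the smallest distance between two of its means. For distinct $k,j,l$, let $u$ and $v$ be the vectors from the mean of $k$ to the means of $j$ and $l$. Put $Q=\|u\|^2+\|v\|^2\ge2D^2$. Then $\|u+v\|^2=2Q-\|u-v\|^2\le2Q-D^2$. Under $P_k$, the sum $L_i^{kj}+L_i^{kl}$ is normal with mean $Q/2$ and variance $\|u+v\|^2$. Hence
\[
P_k(L_i^{kj}\le0,\ L_i^{kl}\le0)\le\Phi\Big(-\frac{Q}{2\sqrt{2Q-D^2}}\Big)\le\Phi(-D/\sqrt3).
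\]
By Bonferroni's inequality, $K\eps_i\ge\sum_{k\ne j}a_i^{kj}-K^3\Phi(-D/\sqrt3)$. The sum is at least $\Phi(-D/2)$, and $\Phi(-D/\sqrt3)=o(\Phi(-D/2))$. This proves the upper bound.

For the lower bound, take $N$ scalar views with variance $1$, in which class $1$ has mean $z$, class $2$ has mean $-z$, and class $k\ge3$ has mean $3kz$. As $z\to\infty$, \eqref{e:overlap} gives $K\eps=(2+o(1))\Phi(-z)$. For fixed $u$,
\[
P_1(L^{12}\le2u)=P_2(L^{21}\le2u)=\Phi(u/z-z)=(1+o(1))\,e^u\,\Phi(-z).
\]
Apply Fact~\ref{f:couple} with $J=1$ to the set $\{L^{12}\le2\theta\}$ under class $1$, and to $\{L^{21}\le2\theta\}$ under class $2$. Make the views independent under the other classes. As in Step~4 above, $\liminf R/\eps\ge e^\theta P(\Gamma_N>N\theta)$, which can be made arbitrarily close to $e$.
\end{proof}

We now drop all hypotheses on the densities.

\begin{fact}\label{f:general}
Let $W(N,K,\eps)$ be the supremum of $R$ over all problems with $N$ views, $K$ classes and $\eps_i\le\eps$ for all $i$. Put
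\[
\Lambda=\log(K/\eps),\qquad m=\Lambda/\log\Lambda.
\]
For every $\delta\in(0,1)$ there is $\eps_0>0$ such that, for all $0<\eps<\eps_0$, $N\ge1$ and $K\ge2$,
\[
(1-\delta)\min\Big\{1,\frac{N\eps}{\lceil(1+\delta)N/m\rceil}\Big\}
\le W(N,K,\eps)\le
(1+\delta)\frac{N\eps}{\lceil(1-\delta)N/m\rceil}.
\]
In particular, $\sup_NW(N,K,\eps)=(1+o(1))\min\{1,m\eps\}$ as $\eps\to0$, uniformly in $K$.
\end{fact}
\begin{proof}
Since $\Lambda\ge\log(2/\eps)$, we may suppose that $\Lambda$ is large in terms of $\delta$.

\medskip\noindent\emph{Upper bound.}
Let $r=\lceil(1-\delta)N/m\rceil$. Let $V$ be the number of views whose MAP classifier errs, so that $\E V\le N\eps$. If $V=0$, the product rule is almost surely correct. Thus $R\le N\eps$, which settles the case $r=1$. Suppose now that $r\ge2$. Then $r\le2N/m$.

Let $M_i=\min_{j\ne C}L_i^{Cj}$. An error of the product rule implies $\sum_iM_i\le0$. We need two estimates.

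First, suppose that view $i$ is correct and $M_i<t$. Then the largest of the densities at $X^i$ is less than $e^t$ times the second largest. The integral of the second largest is at most $K\eps$, so this event has probability at most $e^t\eps$. Hence
\[
P(M_i<t)\le(1+e^t)\,\eps.
\]
Second, $P_k(L_i^{kj}\le-y)\le e^{-y}$ for all $y$, because $p_{i,k}\le e^{-y}p_{i,j}$ on that event. Hence
\[
\E(-M_i-\Lambda)_+\le\int_\Lambda^\infty Ke^{-y}\,dy=\eps.
\]

Take $t=(1-\delta/2)\log\Lambda$, and put $Y_i=t\,\mathbf 1\{M_i<t\}+(-M_i-\Lambda)_+$ and $Y=\sum_iY_i$. A correct view has $M_i\ge0$, so in all cases
\[
M_i\ge t-Y_i-\Lambda\,\mathbf 1\{\text{view }i\text{ errs}\}.
\]
An error of the product rule therefore implies $\Lambda V+Y\ge tN$. In that case either $Y\ge\delta tN/2$, or else $V\ge(1-\delta/2)^2N/m\ge(1-\delta)N/m$ and so $V\ge r$. By Markov's inequality,
\[
R\le\frac{N\eps}r+\frac{2\eps}\delta\Big(1+\Lambda^{1-\delta/2}+\frac1t\Big).
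\]
For large $\Lambda$ the second term is at most $\delta m\eps/2\le\delta N\eps/r$.

\medskip\noindent\emph{Lower bound.}
Now let $r=\lceil(1+\delta)N/m\rceil$, which is at most $N$ once $m\ge2$. Put
\[
\alpha=(1-\delta)\min\{1,N\eps/r\},\quad v=\alpha r/N,\quad a=\alpha-v,\quad b=\delta\eps,\quad u=1-\alpha-b.
\]
Then $v\le(1-\delta)\eps$, and $u\ge\delta/2$ when $\eps\le1/2$.

Each view shows a symbol of the form $(k)$ or $(k,j)$ with $k\ne j$. Given $C=k$, the symbols are drawn as follows.
\begin{itemize}
\item With probability $u$, all views show $(k)$.
\item With probability $b$, a class $j\ne k$ is chosen uniformly and all views show $(j,k)$.
\item With probability $\alpha$, a class $j\ne k$ and a set of $r$ views are chosen uniformly and independently. These views show $(j)$ and the others show $(k,j)$.
\end{itemize}
Thus a single view gives probability $u$ to $(k)$. For each $j\ne k$, it gives probabilities $v/(K-1)$, $a/(K-1)$ and $b/(K-1)$ to $(j)$, $(k,j)$ and $(j,k)$, respectively. Guessing the first entry of the symbol has error $v+b\le\eps$, so $\eps_i\le\eps$.

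In the third case,
\[
\sum_iL_i^{jk}=r\log\frac{u(K-1)}v-(N-r)\log\frac ab,
\]
where the last term is absent if $r=N$. We have $u(K-1)/v\ge\delta K/(4\eps)$ and $a/b\le N/(r\delta)\le\Lambda/\delta$. Therefore
\[
\frac1N\sum_iL_i^{jk}\ge(1+\delta)\frac{\log\Lambda}\Lambda\Big(\Lambda-\log\frac4\delta\Big)-\log\frac\Lambda\delta
=\delta\log\Lambda-\log\frac1\delta-o(1),
\]
which is positive for large $\Lambda$. So the product rule errs throughout the third case, and $R\ge\alpha$.

For the last assertion, the upper bound is at most $(1+\delta)m\eps/(1-\delta)$ for every $N$, and $W\le1$. The lower bound tends to $(1-\delta)\min\{1,m\eps/(1+\delta)\}$ as $N\to\infty$.
\end{proof}

%----------------------------------------------------------------------
\section{Discussion}
%----------------------------------------------------------------------

Of the two hypotheses in our question, it is the Gaussian shape of the views that protects the product rule. It replaces the unbounded factor of Fact~\ref{f:general} by a constant, and adding zero correlation leaves that constant unchanged. In the problems of Fact~\ref{f:sharp} the identity of \cite{Cicconet} still holds, so the product rule equals the Gaussian classifier on the concatenated features. Both err almost $eK(K-1)$ times as often as any one view. Joint normality, which \cite{Cicconet} assumes when recommending the rule, therefore cannot be replaced by normality of each view.

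The normalization of the confidences matters too. Without the determinants, the rule minimizes a sum of squared distances divided by the class variances \cite{Cicconet}, and no bound like Fact~\ref{f:upper} holds. For a single view with classes $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, where $\sigma>1$, that rule almost surely chooses the second class. Its error is $1/2$, while $\eps_1\to0$ as $\sigma\to\infty$.

Fact~\ref{f:general} measures the veto power of a confident classifier. In the worst case, one wrong view outweighs about $m$ correct ones, so about $\lceil N/m\rceil$ wrong views are needed to mislead the rule. For fixed $K$, if $\eps\to0$ and $N/m$ tends to a positive non-integer $x$, then $W/(m\eps)\to x/\lceil x\rceil$. The worst case is therefore not monotone in the number of views. It follows the union bound until $N$ is near $m$, and then drops by half.

The sum rule, which averages the posteriors of the views, has error at most $4\eps$ under any dependence. Indeed, it errs only if the average posterior of the true class is at most $1/2$. The expected posterior mass that view $i$ puts on wrong classes is at most $2\eps_i$, as in \cite{Cover}, and Markov's inequality applies. Since $4<2e$, the product rule has the larger worst case already for two classes and uncorrelated scalar Gaussian features. This complements the comparison in \cite{Kittler}, as no estimation error is involved.

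Our lower bounds concern small $\eps$. We have not determined the exact worst case at a fixed $\eps$, nor the best constant for jointly Gaussian views with class-dependent covariances.

\begin{thebibliography}{99}

\bibitem{Bickel} P.~J. Bickel and E.~Levina. Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli}, 10:989--1010, 2004.

\bibitem{Cicconet} M.~Cicconet. On the product rule for classification problems. arXiv:1301.4157, 2013.

\bibitem{Cover} T.~M. Cover and P.~E. Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13:21--27, 1967.

\bibitem{Oliveira} H.~de Oliveira, Y.~Ishii and X.~Lin. Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

\bibitem{Ekdahl} M.~Ekdahl and T.~Koski. Bounds for the loss in probability of correct classification under model based approximation. \emph{J. Mach. Learn. Res.}, 7:2449--2480, 2006.

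\bibitem{Heskes} T.~Heskes. Selecting weighting factors in logarithmic opinion pools. In \emph{Advances in Neural Information Processing Systems 10}, 1998.

\bibitem{Kittler} J.~Kittler, M.~Hatef, R.~P.~W. Duin and J.~Matas. On combining classifiers. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 20:226--239, 1998.

\bibitem{Kontorovich} A.~Kontorovich and A.~Avital. Sharp bounds on aggregate expert error. arXiv:2407.16642, 2024.

\bibitem{Kuncheva} L.~I. Kuncheva, C.~J. Whitaker, C.~A. Shipp and R.~P.~W. Duin. Limits on the majority vote accuracy in classifier fusion. \emph{Pattern Anal. Appl.}, 6:22--31, 2003.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{Razafindralambo} R.~Razafindralambo, R.~Sun, F.~Precioso, D.~Garreau and P.-A. Mattei. Beyond mixtures and products for ensemble aggregation: a likelihood perspective on generalized means. arXiv:2603.04204, 2026.

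\bibitem{Vovk} V.~Vovk and R.~Wang. Combining p-values via averaging. \emph{Biometrika}, 107:791--808, 2020. arXiv:1212.4966.

\end{thebibliography}

\end{document}
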